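\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,tabularx}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\RP}{\mathbb{RP}^{d-1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spr}{spr}

\title{Scanning Temporal-Difference Learning:\\ One Auxiliary Scalar Gives Off-Policy Stability at Every Stepsize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy temporal-difference (TD) learning is usually stabilized by a second weight vector or by products of importance ratios. We show that a single leaky scalar can replace both, provided that a fixed clock couples it to one feature coordinate at a time. The resulting algorithm, ScanTD($\lambda$), takes $O(d)$ operations per step for $d$ features. On every finite ergodic off-policy problem and at every constant stepsize, it has a negative top Lyapunov exponent and uniformly sub-Gaussian iterates. This holds with ordinary weights and with infinite-variance emphatic weights. With diminishing stepsizes it converges to the corresponding TD or emphatic TD fixed point whenever that point is unique. Ordinary ScanTD(0) learns only $d+1$ numbers and attains mean-square error $O(1/t)$ without projection. We also prove that neither ingredient can be removed. On a well-conditioned family with ratios at most two, the small-stepsize product of stationary error and relaxation time is polynomial in $d$ for ScanTD. It is exponential in the horizon for every smooth, stable and consistent learner that has no auxiliary state, or that has no clock and fewer than $d$ auxiliary states.
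\end{abstract}

\noindent\textbf{Keywords:} off-policy learning, emphatic temporal-difference learning, constant stepsize, random matrix products, memory lower bounds

\section{Introduction}

A remedy for off-policy divergence \citep{baird1995} can be judged by what it stores and by how its sampled iterates behave. Gradient-TD methods use one importance ratio per update, but learn a second vector as long as the first \citep{sutton2008,sutton2009}. Emphatic TD (ETD) learns one vector and adds a scalar follow-on trace \citep{sutton2016}. That trace multiplies ratios together and can have infinite variance.

\citet{chen2026} showed that ETD can diverge almost surely at a stepsize for which its mean map contracts. Their repair, regularized emphatic TD (RETD), adds one leaky scalar. They certify its contraction at one parameter setting in each of two examples. Their general constant-stepsize theorem requires $\lambda=0$, a small stepsize, and conditions on the trace that are not verified in either example. This leaves open whether one scalar can stabilize off-policy learning in general.

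We prove that it can, and that the follow-on trace then becomes optional. Write $\bm\psi_t=\bm\phi_t-\gamma\bm\phi_{t+1}$, and let $\rho_t$ and $\delta_t$ be the importance ratio and the TD error. In its simplest form the algorithm is
\[
y_t=\alpha\rho_t\phi_{i_t}(S_t),\qquad
\omega_{t+1}=\frac{\omega_t+y_t\delta_t}{1+\alpha c+y_t^2(1+\|\bm\psi_t\|^2)},\qquad
\bm\theta_{t+1}=\bm\theta_t+y_t\omega_{t+1}\bm\psi_t .
\]
Here $c>0$, and the index $i_t$ moves cyclically to the next coordinate every $\lceil1/\alpha\rceil$ steps. The scalar $\omega_t$ draws error out of the weights along one row of the projected Bellman equation and dissipates it. The clock makes sure that every row is served.

The paper makes three contributions. \emph{(1)} ScanTD($\lambda$) is exponentially stable, almost surely and in every moment, for every finite ergodic problem, every $\lambda$, every leakage $c$ and every constant stepsize (Theorem~\ref{thm:constant}). \emph{(2)} It converges to the ordinary or emphatic fixed point with an explicit rate and needs no recovery formula (Theorem~\ref{thm:diminishing}). Even for $\lambda>0$ it stores no vector other than $\bm\theta$. \emph{(3)} On an explicit family we determine exactly how many auxiliary states a smooth learner needs to avoid a cost exponential in the horizon: one with a clock, and $d$ without (Theorem~\ref{thm:threshold}). The lower bounds allow nonlinear updates and untruncated traces, so they apply to ETD and RETD.

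Section~\ref{sec:prelim} constructs the family and proves the lower bounds. Section~\ref{sec:scan} derives the algorithm and completes the separation. Section~\ref{sec:theory} proves the two stochastic theorems, independently of the lower bounds. The last two sections discuss earlier work and limitations.

\section{Preliminaries and a Corridor Counterexample}\label{sec:prelim}

Norms are Euclidean or operator norms unless marked otherwise, and $\spr$ denotes spectral radius. The vectors $\bm e_i$ form the standard basis.

\subsection{Off-Policy Linear Prediction}

Fix a finite Markov decision process with transition kernel $P$, target policy $\pi$, behavior policy $\mu$, discount $\gamma\in[0,1)$ and trace parameter $\lambda\in[0,1]$. The feature matrix $\bm\Phi$ has rows $\bm\phi(s)^\T\in\R^d$. Put $\bm\phi_t=\bm\phi(S_t)$, $\rho_t=\pi(A_t\mid S_t)/\mu(A_t\mid S_t)$ and $\delta_t=R_{t+1}-\bm\psi_t^\T\bm\theta_t$. Let $\mathcal F_t$ be the history through $S_t$.

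\begin{assumption}\label{ass:model}
The behavior chain is irreducible and aperiodic, $\mu$ covers $\pi$, the reward is a function of $(S_t,A_t,S_{t+1})$, and $\bm\Phi$ has full column rank.
\end{assumption}

\emph{Ordinary} weighting means $F_t\equiv1$. \emph{Emphatic} weighting means $F_0=1$ and $F_{t+1}=1+\gamma\rho_tF_t$. In both cases the emphasis $m_t=\lambda+(1-\lambda)F_t$ is at least one. The usual eligibility trace and mean system are
\begin{equation}\label{eq:system}
\bm g_t=\rho_t(\gamma\lambda\bm g_{t-1}+m_t\bm\phi_t),\qquad
\bm A=\lim_t\E[\bm g_t\bm\psi_t^\T],\qquad
\bm b=\lim_t\E[\bm g_tR_{t+1}].
\end{equation}
When $\bm A$ is nonsingular, $\bm\theta^*=\bm A^{-1}\bm b$ is the TD($\lambda$) or ETD($\lambda$) fixed point. The emphatic matrix is always positive definite \citep{sutton2016,yu2015}. The ordinary matrix can have eigenvalues in either half-plane.

\subsection{The Corridor Family}

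Let $d\ge2$, $H\ge1$ and $\gamma\in[0.9,1)$. An instance is indexed by an orthogonal matrix $\bm Q$ and a vector $\bm\eta$ with $\|\bm\eta\|<1$. All instances have the same states:
\begin{itemize}
\item entry states $i=1,\dots,d$, with features $\bm e_i$;
\item corridor states $(j,\sigma,\ell)$, where $j\le d$, $\sigma=\pm1$ and $1\le\ell\le H$, with features $4d\sigma\gamma^{-\ell}\bm e_j$;
\item two sinks $o_\nu$, $\nu=\pm1$, with feature $\bm0$.
\end{itemize}
The target always takes $a_\pi$. The behavior takes $a_\pi$ or $a_0$ with equal probability, so $\rho_t\in\{0,2\}$. Action $a_0$ gives reward zero and leads to a uniformly random entry state. Action $a_\pi$ has the following effect.
\begin{center}
\begin{tabular}{llll}
\toprule
From & To & Probability & Reward\\
\midrule
$i$ & $o_\nu$ & $\{1+\nu(\bm Q\bm\eta)_i\}/4$ & $2\nu$\\
$i$ & $(j,\sigma,1)$ & $\{1+\sigma(\bm I-\bm Q)_{ij}/2\}/(4d)$ & $0$\\
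$(j,\sigma,\ell)$, $\ell<H$ & $(j,\sigma,\ell+1)$ & $1$ & $0$\\
$(j,\sigma,H)$ & $o_\nu$ & $(1+\nu\sigma\eta_j)/2$ & $4d\nu\gamma^{-H}$\\
$o_\nu$ & $o_\nu$ & $1$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Assumption~\ref{ass:model} holds, and the value function is exactly $\bm\Phi\bm\eta$. Indeed, the Bellman equation is immediate in the corridors and sinks. At entry $i$ it reads $\eta_i=(\bm Q\bm\eta)_i+((\bm I-\bm Q)\bm\eta)_i$. When $H\le1/(1-\gamma)$, all features and rewards have size at most $12d$.

A \emph{cycle} $X$ records the data from an entry state through the first action $a_0$, without the next entry state. Cycles are iid. Put $\bm U=\nu\bm e_i$ if the cycle moves directly from $i$ to $o_\nu$. Put $\bm W=\nu\sigma\bm e_j$ if it moves from $(j,\sigma,H)$ to $o_\nu$. Otherwise the corresponding vector is zero. The table gives
\begin{equation}\label{eq:score}
\mathbb P_{\bm Q,\bm\eta}(X)=\mathbb P_{\bm Q,\bm0}(X)\{1+\bm U^\T\bm Q\bm\eta+\bm W^\T\bm\eta\},\qquad
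\E_{\bm Q,\bm0}[\bm W\bm W^\T]=\iota\bm I,\quad \iota=\frac{2^{-H}}{4d}.
\end{equation}
Moreover, $\mathbb P_{\bm Q,\bm0}(X)$ does not depend on $\bm Q$ when $\bm U\ne\bm0$. Thus frequent rewards measure $\bm Q\bm\eta$, and only exponentially rare rewards measure $\bm\eta$ directly.

\subsection{Learners and Their Small-Stepsize Cost}\label{sec:learners}

A \emph{learner with $k$ auxiliary states} has state $\bm z=(\bm\theta,\bm w)\in\R^{d+k}$ and a field $\bm h_\tau(\bm z,X)$. The field is the total increment over cycle $X$, to first order in the stepsize $\alpha$ and divided by $\alpha$. The clock $\tau$ is $\alpha$ times the number of cycles. The field is periodic and measurable in $\tau$, and the learner is \emph{time-invariant} if the field does not depend on $\tau$.

The dependence on $X$ is arbitrary. Eligibility and follow-on traces are reset by a zero ratio, so they are functions of $X$ and are not counted in $k$. We call a learner \emph{admissible} if it has three properties.
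\begin{enumerate}
\item \emph{Smoothness.} The field is $C^1$ in $\bm z$. On each compact set of states, $\|\bm h_\tau\|^2+\|D_{\bm z}\bm h_\tau\|$ is bounded, uniformly in $\tau$, by a $\mathbb P_{\bm I,\bm0}$-integrable function of $X$.
\item \emph{Consistency.} There is a point $\bm z^*=(\bm\eta,\bm w^*)$, continuous in $(\bm Q,\bm\eta)$, such that $\E_{\bm Q,\bm\eta}\bm h_\tau(\bm z^*,X)=\bm0$ for all $\tau$.
\item \emph{Stability.} With $\bm J_\tau=-\E_{\bm Q,\bm\eta}D_{\bm z}\bm h_\tau(\bm z^*,X)$, the system $\dot{\bm z}=-\bm J_\tau\bm z$ is exponentially stable in every instance.
\end{enumerate}
Since $\mathbb P_{\bm Q,\bm\eta}\le4\mathbb P_{\bm I,\bm0}$, smoothness justifies differentiation under all these expectations. ETD($\lambda$) is admissible with $k=0$. RETD is admissible with $k=1$ and $w^*=0$ under the regularization condition of \citet{chen2026}. Both are time-invariant.

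Let $r>0$ be the decay rate of the linearization: minus the logarithm of the spectral radius of its period map, divided by the period. Put $\bm\Gamma_\tau=\E[\bm h_\tau\bm h_\tau^\T]$, evaluated at $\bm z^*$. Let $\bm V_\tau$ be the periodic solution of
\[
\dot{\bm V}_\tau=-\bm J_\tau\bm V_\tau-\bm V_\tau\bm J_\tau^\T+\bm\Gamma_\tau .
\]
Writing $\bm L=[\bm I_d\ \ \bm0]$ and $\langle\cdot\rangle$ for the average over a period, define
\[
\mathcal C=\sup_{\bm Q,\bm\eta}\frac{\langle\tr(\bm L\bm V_\tau\bm L^\T)\rangle}{r}.
\]
In the standard small-stepsize approximation \citep{kushner2003}, the stationary squared error is $\alpha$ times the numerator and the relaxation time is $1/(\alpha r)$ cycles. The cost $\mathcal C$ is their worst-case product, which tuning $\alpha$ does not change.

\subsection{A Clock without an Auxiliary State Has Exponential Cost}

\begin{proposition}\label{prop:noscalar}
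Every admissible learner with $k=0$ has $\mathcal C\ge2d^22^H$.
\end{proposition}

\begin{proof}
Differentiate $\E_{\bm Q,\bm\eta}\bm h_\tau(\bm\eta,X)=\bm0$ at $\bm\eta=\bm0$. Equation~\ref{eq:score} gives
\[
\bm J_\tau=\bm B_\tau\bm Q+\E[\bm h_\tau\bm W^\T],\qquad
\bm B_\tau=\E[\bm h_\tau(\bm0,X)\bm U^\T].
\]
The matrix $\bm B_\tau$ does not depend on $\bm Q$. Choose $\bm Q\in\{\bm I,-\bm I\}$ with $\langle\tr(\bm B_\tau\bm Q)\rangle\le0$, and put $m=\langle\tr\bm J_\tau\rangle$. Liouville's determinant formula gives $m\ge dr$.

We may assume $\bm V_\tau\succ0$, by adding $\epsilon\bm I$ to $\bm\Gamma_\tau$ and letting $\epsilon\downarrow0$ at the end. The derivative of $\log\det\bm V_\tau$ has average zero, so $\langle\tr(\bm V_\tau^{-1}\bm\Gamma_\tau)\rangle=2m$. By Cauchy--Schwarz,
\[
m\le\langle\E[\bm W^\T\bm h_\tau]\rangle
\le\langle\tr(\bm V_\tau^{-1}\bm\Gamma_\tau)\rangle^{1/2}\langle\iota\tr\bm V_\tau\rangle^{1/2}
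=\{2m\iota\langle\tr\bm V_\tau\rangle\}^{1/2}.
\]
Hence $\langle\tr\bm V_\tau\rangle/r\ge d/(2\iota)=2d^22^H$.
\end{proof}

\subsection{Few Auxiliary States without a Clock Have Exponential Cost}

A leaky state escapes the preceding argument because its leakage adds to $\tr\bm J$. Without a clock, a topological obstruction remains. Represent points of projective space $\RP$ by unit vectors $\pm\bm u$, and put $\bm Q_{\bm u}=\bm I-2\bm u\bm u^\T$.

\begin{lemma}\label{lem:topology}
Let $k<d$ and $n=d+k$. Let $\bm w:\RP\to\R^k$, $\bm B:\R^k\to\R^{n\times d}$ and $\bm J:\RP\to\R^{n\times n}$ be continuous. Suppose that every eigenvalue of every $\bm J(\bm u)$ has positive real part. Then, for some $\bm u$, the matrix
\[
\bm T(\bm u)=\bm L\bm J(\bm u)^{-1}\bm B(\bm w(\bm u))\bm Q_{\bm u}
\]
has an eigenvalue in $(-\infty,0]$.
\end{lemma}

\begin{proof}
Pad $\bm J$ with an identity block and $\bm B,\bm w$ with zeros, so that $k=d-1$ and $n=2d-1$. Suppose that the conclusion fails. Then $\bm T$ is invertible, so $\bm B(\bm w(\bm u))$ is injective. We consider homotopies of maps from $\RP$ into the injective $n\times d$ matrices. This set of matrices is open, and it is path connected because $n>d$.

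\emph{Step 1: $\bm B\circ\bm w$ is homotopic to $\bm L^\T\bm Q_{\bm u}$.}
The segments from $\bm I$ to $\bm J$ and from $\bm I$ to $\bm T$ consist of invertible matrices. The first segment deforms $\bm B\circ\bm w$ into $\bm J^{-1}(\bm B\circ\bm w)$, whose top block is $\bm T\bm Q_{\bm u}$. Shrink the other rows to zero, and then use the second segment.

\emph{Step 2: $\bm B\circ\bm w$ is homotopic to the constant $\bm L^\T$.}
Approximate $\bm B$ by a polynomial map $\widetilde{\bm B}$ on the compact image of $\bm w$. The triples $(\bm w,\bm v,\bm N)$ with $\bm w\in\R^k$, $\|\bm v\|=1$ and $(\widetilde{\bm B}(\bm w)+\bm N)\bm v=\bm0$ form a smooth manifold of dimension
\[
k+(d-1)+nd-n=nd-1 .
\]
Its projection to $\bm N\in\R^{n\times d}$ has measure zero. Thus $\widetilde{\bm B}+\bm N$ is injective at every point of $\R^k$ for some arbitrarily small $\bm N$. If the approximation is close enough, a straight-line homotopy joins $\bm B\circ\bm w$ to $(\widetilde{\bm B}+\bm N)\circ\bm w$. Now contract $\bm w$ to zero and join the resulting constant to $\bm L^\T$.

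\emph{Step 3: a parity contradiction.}
The two steps give a homotopy $\bm K_t(\bm u)$ from $\bm L^\T$ to $\bm L^\T\bm Q_{\bm u}$, which we may take smooth. The map $(\bm u,\bm v,t)\mapsto\bm K_t(\bm u)\bm v$ is odd in $\bm v$. It is therefore a section of a rank-$n$ bundle over the $n$-dimensional manifold $\RP\times\RP\times[0,1]$, and it has no zero. The section
\[
\bigl(\bm v-2t(\bm u^\T\bm v)\bm u,\ \ t(1-t)(v_1,\dots,v_{d-1})\bigr)
\]
has the same boundary values. Its only zero is $t=1/2$, $\pm\bm u=\pm\bm v=\pm\bm e_d$. For tangent increments $\bm u',\bm v'\perp\bm e_d$ and $t'$, its derivative there is $(\bm v'-\bm u'-2t'\bm e_d,\ \bm v'/4)$. This linear map is invertible. Sections with the same nonvanishing boundary values and only nondegenerate zeros have equally many zeros modulo two \citep[Chapter 2]{guillemin1974}. The counts here are zero and one, a contradiction.
\end{proof}

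\begin{proposition}\label{prop:noclock}
Every admissible time-invariant learner with $k<d$ has $\mathcal C\ge2^H$.
\end{proposition}

\begin{proof}
By continuity and the implicit function theorem, $\bm z^*$ is differentiable in $\bm\eta$. Differentiate its equilibrium equation at $\bm\eta=\bm0$, and use $\bm L\bm z^*=\bm\eta$ and Equation~\ref{eq:score}:
\[
\bm I=\bm L\bm J^{-1}\bm B(\bm w^*)\bm Q+\bm L\bm J^{-1}\E[\bm h\bm W^\T],\qquad
\bm B(\bm w)=\E[\bm h((\bm0,\bm w),X)\bm U^\T].
\]
The function $\bm B$ does not depend on $\bm Q$. Lemma~\ref{lem:topology} supplies a reflection $\bm Q$ for which the first summand has a real unit eigenvector $\bm v$ with a nonpositive eigenvalue. Put $\bm\Sigma=\bm J^{-1}\bm\Gamma\bm J^{-\T}$. Then
\begin{equation}\label{eq:sandwich}
1\le\E[(\bm v^\T\bm L\bm J^{-1}\bm h)(\bm W^\T\bm v)]
\le(\iota\,\bm v^\T\bm L\bm\Sigma\bm L^\T\bm v)^{1/2}.
\end{equation}
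As before, we may assume $\bm V\succ0$. From $\bm J\bm V+\bm V\bm J^\T=\bm\Gamma$ we obtain
\[
\tr(\bm V^{-1}\bm\Sigma)=2\tr\bm J^{-1}\le\frac{2(d+k)}r\le\frac{4d}r .
\]
Hence $\bm\Sigma\preceq(4d/r)\bm V$, and Equation~\ref{eq:sandwich} gives $\mathcal C\ge1/(4d\iota)=2^H$.
\end{proof}

The matrix $\bm L\bm\Sigma\bm L^\T$ is also the Polyak--Ruppert covariance, so iterate averaging does not remove this obstruction. No admissible choice of fixed couplings for RETD's scalar removes it either.

\section{ScanTD: A Scanning Scalar and Solution Preservation}\label{sec:scan}

\subsection{Design Principles and the Recursion}

The lower bounds suggest combining a leaky state with a coupling that changes over time. To control sample paths, we make the coupling skew-symmetric in every sample and take an implicit step.

Fix $c>0$, deterministic initial values, and deterministic stepsizes $\alpha_t>0$ with $\sum_t\alpha_t=\infty$. Divide time into consecutive \emph{blocks}. A block ends as soon as its stepsizes sum to at least one. Successive blocks use the probe indices $1,2,\dots,d,1,2,\dots$, and a pass from $1$ to $d$ is a \emph{sweep}. With $i_t$ the current probe, ScanTD($\lambda$) is
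\begin{equation}\label{eq:scan}
\begin{aligned}
g_t&=\rho_t\{\gamma\lambda g_{t-1}+m_t\phi_{i_t}(S_t)\},&\qquad y_t&=\alpha_tg_t,\\
\omega_{t+1}&=(\omega_t+y_t\delta_t)/D_t,& D_t&=1+\alpha_tc+y_t^2(1+\|\bm\psi_t\|^2),\\
\bm\theta_{t+1}&=\bm\theta_t+y_t\omega_{t+1}\bm\psi_t .
\end{aligned}
\end{equation}
At the first step of each block, $g_{t-1}$ is replaced by zero. The ratios and the follow-on trace are never altered.

The algorithm stores $\bm\theta$ and $\omega$, the scalar $g$ if $\lambda>0$, and the scalar $F$ under emphatic weighting. The clock, like the stepsize schedule, does not depend on the data.

\subsection{A Samplewise Energy Identity}

Fix any reference vector $\bm\theta^\circ$. Put $\bm x_t=\bm\theta_t-\bm\theta^\circ$, $\bm z_t=(\bm x_t,\omega_t)$ and $\varepsilon_t=R_{t+1}-\bm\psi_t^\T\bm\theta^\circ$. Let $\bar\varepsilon$ be a deterministic bound on $|\varepsilon_t|$, and let $\ell_t=\alpha_tc+y_t^2$. Equation~\ref{eq:scan} is equivalent to
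\begin{equation}\label{eq:implicit}
\bm x_{t+1}-\bm x_t=y_t\bm\psi_t\omega_{t+1},\qquad
\omega_{t+1}-\omega_t=-y_t\bm\psi_t^\T\bm x_{t+1}-\ell_t\omega_{t+1}+y_t\varepsilon_t .
\end{equation}
Its solution is $\bm z_{t+1}=\bm M_t\bm z_t+\bm\xi_t$, where
\begin{equation}\label{eq:M}
\bm M_t=\begin{bmatrix}\bm I-y_t^2\bm\psi_t\bm\psi_t^\T/D_t&y_t\bm\psi_t/D_t\\-y_t\bm\psi_t^\T/D_t&1/D_t\end{bmatrix},\qquad
\bm\xi_t=\frac{y_t\varepsilon_t}{D_t}\begin{bmatrix}y_t\bm\psi_t\\1\end{bmatrix}.
\end{equation}
These coefficients do not depend on the iterate. Write $\bm\Pi(t,s)=\bm M_{t-1}\cdots\bm M_s$, with $\bm\Pi(t,t)=\bm I$.

\begin{proposition}[Energy identity]\label{prop:energy}
If $(\bm x',\omega')=\bm z'=\bm M_t\bm z$, then
\begin{equation}\label{eq:energy}
\|\bm z\|^2-\|\bm z'\|^2=2\ell_t\omega'^2+\|\bm z'-\bm z\|^2 .
\end{equation}
In particular $\|\bm M_t\|\le1$. Moreover,
\begin{equation}\label{eq:growth}
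\|\bm M_t\bm z+\bm\xi_t\|^2\le\|\bm z\|^2+\varepsilon_t^2/2 .
\end{equation}
\end{proposition}

\begin{proof}
Insert Equation~\ref{eq:implicit} into $\|\bm z'\|^2-\|\bm z\|^2=2\bm z'^\T(\bm z'-\bm z)-\|\bm z'-\bm z\|^2$. The two terms containing $\bm\psi_t$ cancel, which leaves
\[
-2\ell_t\omega'^2+2y_t\varepsilon_t\omega'-\|\bm z'-\bm z\|^2 .
\]
Taking $\varepsilon_t=0$ gives Equation~\ref{eq:energy}. The bound $-2y_t^2\omega'^2+2y_t\varepsilon_t\omega'\le\varepsilon_t^2/2$ gives Equation~\ref{eq:growth}.
\end{proof}

A trace shock of any size therefore adds at most $\bar\varepsilon^2/2$ to the squared error.

\subsection{Mean Equilibrium and Contraction over a Sweep}

Suppose that $\bm A$ is nonsingular, with rows $\bm a_i^\T$. During a block with probe $i$, the mean flow is $\dot{\bm\theta}=\bm a_i\omega$, $\dot\omega=b_i-\bm a_i^\T\bm\theta-c\omega$. The point $(\bm\theta^*,0)$ is an equilibrium for every probe. Centered there, the mean sweep map is
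\[
\overline{\bm\Pi}=e^{-\bm G_d}\cdots e^{-\bm G_1},\qquad
\bm G_i=\begin{bmatrix}\bm0&-\bm a_i\\\bm a_i^\T&c\end{bmatrix}.
\]

\begin{proposition}[Sweep contraction]\label{prop:sweep}
The mean flow is nonexpansive, and
\[
\|\overline{\bm\Pi}\|^2\le1-c_0\sigma_{\min}(\bm A)^2 .
\]
The constant $c_0>0$ depends only on $c$ and an upper bound for the Frobenius norm $\|\bm A\|_F$.
\end{proposition}

\begin{proof}
Along the flow, $\frac{d}{d\tau}\|\bm z\|^2=-2c\omega^2$. Let $E_i$ be the integral of $\omega^2$ over block $i$, and let $E=\sum_iE_i$. Let $(\bm x_i,\omega_i)$ be the state at the start of block $i$.

Within that block, $v=\bm a_i^\T\bm x$ satisfies $\dot v=\|\bm a_i\|^2\omega$ and $\dot\omega=-v-c\omega$. Thus $E_i$ is a quadratic form in the initial pair $(v,\omega)$. It is positive definite, because $\omega\equiv0$ forces $v\equiv0$. It is also continuous in the parameter $\|\bm a_i\|^2\in[0,\|\bm A\|_F^2]$. Compactness gives
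\[
E_i\ge c_1\{(\bm a_i^\T\bm x_i)^2+\omega_i^2\},\qquad c_1>0 .
\]
Also $\|\bm x_i-\bm x_1\|\le\sum_j\|\bm a_j\|E_j^{1/2}\le\|\bm A\|_FE^{1/2}$. Therefore
\[
\|\bm A\bm x_1\|\le(c_1^{-1/2}+\|\bm A\|_F^2)E^{1/2},\qquad \omega_1^2\le E/c_1 .
\]
It follows that $\sigma_{\min}(\bm A)^2\|(\bm x_1,\omega_1)\|^2\le CE$. The sweep reduces the squared norm by $2cE$.
\end{proof}

The signs of the eigenvalues of $\bm A$ play no role here. This is why emphatic weighting is optional.

\subsection{ScanTD Closes the Corridor Separation}

\begin{theorem}[Exact auxiliary-memory thresholds]\label{thm:threshold}
Let $d\ge2$, $\gamma\in[0.9,1)$ and $H\ge18+15\log d$. On the corridor family:
\begin{enumerate}
\item every admissible learner with $k=0$, and every admissible time-invariant learner with $k<d$, has $\mathcal C\ge2^H$;
\item ordinary ScanTD(0) with $c=1$ is admissible with $k=1$ and has $\mathcal C\le Cd^7$;
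\item GTD(0) is admissible and time-invariant with $k=d$ and has $\mathcal C\le Cd^6$.
\end{enumerate}
Here $C$ is an absolute constant.
\end{theorem}

\begin{proof}
The first claim is Propositions~\ref{prop:noscalar} and~\ref{prop:noclock}.

The condition on $H$ implies $128d^4(2\gamma^4)^{-H}\le1$. Under $a_\pi$, the vector $\bm\psi_t$ vanishes except at entry states and last corridor states. The mean cycle length is two, so
\[
2\bm A=\bm Q/d+8d(2\gamma^2)^{-H}\bm I .
\]
The singular values of $\bm A$ lie in $[1/(4d),3/(4d)]$, and $\|\bm A\|_F\le1$. Realizability gives $\bm\theta^*=\bm\eta$.

On the clock of Section~\ref{sec:learners}, a block lasts $1/2$. With probe $i$, the field of ScanTD is the cycle sum of $(\rho_t\phi_i(S_t)\bm\psi_t\omega,\ \rho_t\phi_i(S_t)\delta_t-\omega)$, and $\bm J_\tau=2\bm G_i$. By Proposition~\ref{prop:sweep}, the learner is admissible and $1/r\le Cd^3$. The same proposition bounds the time integral of the squared norm of the propagator by $Cd^3$.

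At $(\bm\eta,0)$, only $\sum_t\rho_t\phi_i(S_t)\delta_t$ contributes to $\bm\Gamma_\tau$. This sum has at most two nonzero terms. The entry term has size at most $10d$ and occurs with probability at most $1/(2d)$. The corridor-exit term has size at most $64d^2\gamma^{-2H}$ and occurs with probability at most $\iota$. Hence $\tr\bm\Gamma_\tau\le2(50d+8/d)$. It follows that $\tr\bm V_\tau\le Cd^4$ and $\mathcal C\le Cd^7$.

GTD(0) has per-step field $(\rho_t\bm\psi_t\bm\phi_t^\T\bm w,\ \rho_t\delta_t\bm\phi_t-\bm w)$. A singular value decomposition of $\bm A$ splits its mean flow orthogonally into $d$ systems of the type in Proposition~\ref{prop:sweep}, each with one feature. Thus $1/r$ and the propagator integral are at most $Cd^2$. Summing the noise bound over $i$ gives $\tr\bm\Gamma\le Cd^2$, so $\mathcal C\le Cd^6$.
\end{proof}

For fixed $d$ and $H=\lfloor1/(1-\gamma)\rfloor$, the lower bounds grow exponentially in the effective horizon. The upper bounds do not depend on it.

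\section{Stochastic Stability of ScanTD}\label{sec:theory}

We return to an arbitrary problem satisfying Assumption~\ref{ass:model}. All results in this section concern the exact recursion in Equation~\ref{eq:scan} on a single trajectory. Constants $C<\infty$ and $\chi\in(0,1)$ may change from line to line and depend on the problem, $\lambda$, $c$ and the moment orders. Dependence on the stepsizes is stated when it occurs.

\subsection{Trace Moments and Comparison with the Mean Sweep}

Let $\beta=\gamma\lambda$ for ordinary weighting and $\beta=\gamma$ for emphatic weighting. Define
\[
\bm P_q(s,s')=\sum_a\mu(a\mid s)\rho(s,a)^qP(s'\mid s,a).
\]

\begin{assumption}\label{ass:kappa}
The matrix $\bm A$ is nonsingular, and $\kappa\in(1,2]$ satisfies $\beta^\kappa\spr(\bm P_\kappa)<1$.
\end{assumption}

Such a $\kappa$ always exists, because $\bm P_1$ is stochastic and $\beta<1$. For ordinary weighting with $\lambda=0$, one may take $\kappa=2$. By continuity we can also fix $q>\kappa$ with $\beta^q\spr(\bm P_q)<1$. Whenever this assumption is in force, we take $\bm\theta^\circ=\bm\theta^*$.

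First hold one probe $i$ forever. Let $\bm u_t=(g_{t-1},F_t)$ in the emphatic case and $\bm u_t=g_{t-1}$ in the ordinary case. Put $Z_t=(\bm u_t,S_t,A_t,S_{t+1})$ and $N_t=1+\|\bm u_t\|$. Call $f(Z)$ \emph{regular} if it is $1$-Lipschitz in $\bm u$ and bounded by one at $\bm u=\bm0$.

\begin{lemma}\label{lem:trace}
From any initial $(\bm u_0,S_0)$, we have $\sup_t\|N_t\|_{L^q}\le CN_0$. For regular $f$, the limit $\bar f=\lim_t\E f(Z_t)$ exists and does not depend on the initial condition. For deterministic regular functions $f_t$,
\begin{equation}\label{eq:maximal}
\Bigl\|\max_{k\le n}\Bigl|\sum_{t<k}\alpha_t\{f_t(Z_t)-\bar f_t\}\Bigr|\Bigr\|_{L^q}
\le CN_0\Bigl(\sum_{t<n}\alpha_t^\kappa\Bigr)^{1/\kappa}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: moments.}
The trace $\bm u_{t+1}$ equals $\rho_t\bm T(S_t)\bm u_t$ plus a bounded term that does not depend on $\bm u_t$. Here $\bm T=\gamma\lambda$ in the ordinary case and
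$\bm T(s)=\left[\begin{smallmatrix}\gamma\lambda&(1-\lambda)\phi_i(s)\\0&\gamma\end{smallmatrix}\right]$
in the emphatic case. For any fixed $\beta'>\beta$, a product of $n$ such matrices has norm at most $C\beta'^n$. Also
\[
\E[(\rho_t\cdots\rho_{t+n-1})^q\mid\mathcal F_t]=(\bm P_q^n\bm1)(S_t).
\]
Taking $\beta'$ close to $\beta$, the linear part of the recursion over $n$ steps has conditional $L^q$ norm at most $C\chi^n$. Minkowski's inequality gives the moment bound.

\emph{Step 2: forgetting.}
Restarting $\bm u$ from zero at time $\lfloor t/2\rfloor$ changes $\E f(Z_t)$ by at most $C\chi^{t/2}N_0$. After the restart, the conditional expectation is a function of $S_{\lfloor t/2\rfloor}$ bounded by $C$. The behavior chain mixes geometrically. Hence the values of $\E f(Z_t)$ from two initial conditions differ by at most $C\chi^t(N_0+N_0')$.

Apply this bound to $(\bm u_0,S_0)$ and $(\bm u_1,S_1)$. It shows that the successive differences of $\E f(Z_t)$ are geometrically summable. Thus $\bar f$ exists, is independent of the start, and satisfies
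\begin{equation}\label{eq:forget}
|\E[f(Z_{t+l})\mid\mathcal F_t]-\bar f|\le C\chi^lN_t .
\end{equation}

\emph{Step 3: partial sums.}
Write $f_t(Z_t)-\E f_t(Z_t)=\sum_{l=0}^t\Delta_{t,l}$, where
\[
\Delta_{t,l}=\E[f_t(Z_t)\mid\mathcal F_{t+1-l}]-\E[f_t(Z_t)\mid\mathcal F_{t-l}].
\]
Steps 1 and 2 give $\|\Delta_{t,l}\|_{L^q}\le C\chi^lN_0$. For each $l$ these variables are martingale differences in $t$. Since $\kappa\le\min\{2,q\}$, the Burkholder and Minkowski inequalities bound the $L^q$ norm of their maximal weighted sum by
\[
C\Bigl(\sum_t\alpha_t^\kappa\|\Delta_{t,l}\|_{L^q}^\kappa\Bigr)^{1/\kappa}.
\]
Sum over $l$. By Equation~\ref{eq:forget}, the remaining deterministic terms contribute at most $CN_0\max_{t<n}\alpha_t$.
\end{proof}

With the probe held fixed, $g_t$ is coordinate $i$ of the trace in Equation~\ref{eq:system}. The limiting means of $g_t\bm\psi_t$ and $g_t\varepsilon_t$ are therefore $\bm a_i$ and zero.

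Let sweep $j$ start at time $t_j$. Put $\bm\Pi_j=\bm\Pi(t_{j+1},t_j)$ and
\[
b_j^{\rm sw}=\Bigl(\sum_{t_j\le t<t_{j+1}}\alpha_t^\kappa\Bigr)^{1/\kappa},\qquad
\zeta_j=\max_{t_j\le t\le t_{j+1}}\Bigl\|\sum_{s=t_j}^{t-1}\bm\Pi(t,s+1)\bm\xi_s\Bigr\|.
\]

\begin{lemma}\label{lem:compare}
If the stepsizes in sweep $j$ are at most one, then
\[
\E\bigl[(\|\bm\Pi_j-\overline{\bm\Pi}\|+\zeta_j)^q\mid\mathcal F_{t_j}\bigr]^{1/q}\le Cb_j^{\rm sw}F_{t_j}.
\]
\end{lemma}

\begin{proof}
Consider one block with probe $i$, and number its steps $0,\dots,n-1$. Its stepsizes sum to a number in $[1,2)$. Put $a=(\sum_{t<n}\alpha_t^\kappa)^{1/\kappa}\le2$ and $h_t=\alpha_tN_t$.

\emph{Step 1: one random error bound.}
Up to constant factors, the following functions are regular: the coordinates of $g_t\bm\psi_t$, and $g_t\varepsilon_t$, $N_t$ and $\min\{\alpha_tN_t^2,N_t\}$. Let $\Delta$ be $a$ plus the sum of the maxima in Equation~\ref{eq:maximal} for these functions. The block starts with $g_{-1}=0$. Conditionally on its start, we therefore have $\|\Delta\|_{L^q}\le CaF$, where $F$ is the starting follow-on trace.

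Since $\min\{h^2,h\}\le h^\kappa$, the limiting mean of the last function is at most $C\alpha_t^{\kappa-1}$. Using $a^\kappa\le2a$, we obtain
\[
\sum_th_t\le C+\Delta,\qquad \sum_t\min\{h_t^2,h_t\}\le C\Delta .
\]

\emph{Step 2: local errors.}
Let $\widehat{\bm G}_t$ be $\bm G_i$ with $\bm a_i$ replaced by $g_t\bm\psi_t$. Then
\[
\|\bm M_t-\bm I+\alpha_t\widehat{\bm G}_t\|+\|\bm\xi_t-(\bm0,\alpha_tg_t\varepsilon_t)\|\le C\min\{h_t^2,h_t\}.
\]
For $h_t\le1$, this follows by expanding Equation~\ref{eq:M}. For $h_t>1$, use $\|\bm M_t\|\le1$ and $\|\bm\xi_t\|\le|y_t\varepsilon_t|$. In particular, $\|\bm M_t-\bm I\|+\|\bm\xi_t\|\le Ch_t$. By Step 1, all partial sums of $\bm M_t-e^{-\alpha_t\bm G_i}$ and of $\bm\xi_t$ have norm at most $C\Delta$.

\emph{Step 3: products.}
With $\tau_t=\sum_{s<t}\alpha_s$, telescoping gives
\[
\bm\Pi(n,0)-e^{-\tau_n\bm G_i}=\sum_{t<n}\bm\Pi(n,t+1)(\bm M_t-e^{-\alpha_t\bm G_i})e^{-\tau_t\bm G_i}.
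\]
The two outer factors have norm at most one and total variation at most $C\sum_th_t$. Summation by parts bounds this expression by $C\Delta(1+\Delta)$. The same argument bounds every sum $\sum_{s<t}\bm\Pi(t,s+1)\bm\xi_s$.

If $\Delta\le1$, both bounds are $C\Delta$. If $\Delta>1$, use instead the direct bounds $2$ and $C\sum_th_t$, which are again at most $C\Delta$. Replacing $\tau_n$ by one costs at most $Ca$.

Finally, nonexpansiveness lets us add the errors of the $d$ blocks. By Lemma~\ref{lem:trace}, the follow-on trace at each block start has $L^q$ norm at most $CF_{t_j}$, conditionally on $\mathcal F_{t_j}$.
\end{proof}

\begin{lemma}\label{lem:error}
There is an $\alpha_0\in(0,1]$ with the following property. If $\alpha_t\le\alpha_0$ for all $t\ge t_l$, then for $n\ge l$ and $t_n\le t\le t_{n+1}$,
\[
\|\bm z_t\|_{L^\kappa}\le C\chi^{n-l}\|\bm z_{t_l}\|_{L^\infty}+C\sum_{j=l}^n\chi^{n-j}b_j^{\rm sw}.
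\]
\end{lemma}

\begin{proof}
Put $\epsilon=(1-\|\overline{\bm\Pi}\|)/2>0$ and $K=4/(1-\gamma)$. Each sweep has at least $1/\alpha_0$ steps, and $b_j^{\rm sw}\le(2d\alpha_0^{\kappa-1})^{1/\kappa}$. For small $\alpha_0$, Lemma~\ref{lem:compare} and the identity $\E[\rho_t\mid\mathcal F_t]=1$ give
\[
\E[\|\bm\Pi_j\|\mid\mathcal F_{t_j}]\le1-\epsilon\ \text{ on }\{F_{t_j}\le K\},\qquad
\E[F_{t_{j+1}}\mid\mathcal F_{t_j}]\le(F_{t_j}+K)/4 .
\]
Let $Y_j=1+\epsilon F_{t_j}/K$. Because $\|\bm\Pi_j\|\le1$, the conditional mean of $\|\bm\Pi_j\|Y_{j+1}$ is at most $1-\epsilon/2$ when $F_{t_j}\le K$. Otherwise it is at most $1+\epsilon F_{t_j}/(2K)$. Both bounds are at most $(1-\epsilon/4)Y_j$. Iterating, and using $\E F_t\le1/(1-\gamma)$, gives
\[
\E\|\bm\Pi(t_n,t_j)\|\le2(1-\epsilon/4)^{n-j}.
\]
The same bound holds for every higher power of this norm. Now
\[
\|\bm z_t\|\le\|\bm\Pi(t_n,t_l)\|\|\bm z_{t_l}\|+\sum_{j=l}^{n-1}\|\bm\Pi(t_n,t_{j+1})\|\zeta_j+\zeta_n ,
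\]
and $\|\zeta_j\|_{L^q}\le Cb_j^{\rm sw}$. Since $q>\kappa$, H\"older's inequality finishes the proof.
\end{proof}

\subsection{Diminishing-Stepsize Stochastic Stability}

\begin{theorem}[Diminishing-stepsize ScanTD]\label{thm:diminishing}
Let Assumptions~\ref{ass:model} and~\ref{ass:kappa} hold, with either weighting, any $\lambda\in[0,1]$ and any $c>0$.
\begin{enumerate}
\item If $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^\kappa<\infty$, then $(\bm\theta_t,\omega_t)\to(\bm\theta^*,0)$ almost surely.
\item There is a problem-dependent $B_0$ such that $\alpha_t=B/(t+1)$, with $B\ge B_0$, gives
\[
\|\bm\theta_t-\bm\theta^*\|_{L^\kappa}=O(t^{-(1-1/\kappa)}).
\]
In particular, ordinary ScanTD(0) has $\E\|\bm\theta_t-\bm\theta^*\|^2=O(1/t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: almost-sure convergence.}
The stepsizes are eventually at most one, and $\sum_j(b_j^{\rm sw})^\kappa<\infty$. Lemma~\ref{lem:compare} shows that the $\kappa$th moments of $\|\bm\Pi_j-\overline{\bm\Pi}\|+\zeta_j$ are summable. These variables therefore tend to zero almost surely. Consequently,
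\[
\|\bm z_{t_{j+1}}\|\le(\|\overline{\bm\Pi}\|+o(1))\|\bm z_{t_j}\|+o(1).
\]
Proposition~\ref{prop:sweep} gives $\bm z_{t_j}\to\bm0$. Within sweep $j$, we have $\|\bm z_t\|\le\|\bm z_{t_j}\|+\zeta_j$.

\emph{Step 2: the rate.}
Choose $l\ge1$ such that $\alpha_t\le\alpha_0$ from time $t_l$ onward. Equation~\ref{eq:growth} bounds $\bm z_{t_l}$ deterministically. For $j\ge l$, the stepsizes of sweep $j$ sum to at most $2d$. Hence
\[
t_{j+1}/t_j\le e^{4d/B},\qquad b_j^{\rm sw}\le(2d)^{1/\kappa}(B/t_j)^{1-1/\kappa}.
\]
Take $B_0$ with $\chi e^{4d/B_0}<1$, where $\chi$ is the constant in Lemma~\ref{lem:error}. Both terms of that lemma are then $O(t_n^{-(1-1/\kappa)})$, and $t\le e^{4d/B}t_n$.
\end{proof}

\subsection{Constant-Stepsize Stochastic Stability}

The first two parts of the next theorem require no restriction on the stepsize, no condition on $\bm A$, and no moment of the trace.

\begin{theorem}[Stability at every constant stepsize]\label{thm:constant}
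Let Assumption~\ref{ass:model} hold. Take either weighting, any $\lambda\in[0,1]$, any $c>0$ and any $\alpha_t\equiv\alpha>0$.
\begin{enumerate}
\item There are $C_\alpha<\infty$ and $\chi_\alpha\in(0,1)$ such that, for all $p\ge1$ and $t\ge s$,
\[
\E[\|\bm\Pi(t,s)\|^p\mid\mathcal F_s]\le C_\alpha\chi_\alpha^{t-s}.
\]
Almost surely, $\limsup_tt^{-1}\log\|\bm\Pi(t,0)\|\le\log\chi_\alpha<0$.
\item The iterates are uniformly sub-Gaussian. For every reference $\bm\theta^\circ$ and every $p\ge1$,
\[
\sup_t\|\bm z_t\|_{L^p}\le\|\bm z_0\|+C_\alpha\bar\varepsilon\sqrt p .
\]
If $\varepsilon_t\equiv0$, then $\bm\theta_t\to\bm\theta^\circ$ exponentially, almost surely and in every moment.
\item If Assumption~\ref{ass:kappa} also holds and $\alpha\le\alpha_0$, then
\[
\|\bm\theta_t-\bm\theta^*\|_{L^\kappa}\le C\chi^{\alpha t}\|\bm z_0\|+C\alpha^{1-1/\kappa},
\]
with constants independent of $\alpha$.
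\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: a spanning set of transitions.}
Call $(s,a,s',i)$ an \emph{anchor} if $\pi(a\mid s)P(s'\mid s,a)>0$ and $\phi_i(s)\ne0$. We claim that the vectors $\bm\phi(s)-\gamma\bm\phi(s')$ of the anchors span $\R^d$.

Suppose that $\bm x$ is orthogonal to all of them. Put $\bm v=\bm\Phi\bm x$, and let $s$ maximize $|v(s)|$. If $v(s)\ne0$, there is an anchor starting at $s$. It gives $|v(s)|=\gamma|v(s')|<|v(s)|$, which is impossible. Thus $\bm v=\bm0$ and $\bm x=\bm0$. Fix $d$ anchors whose vectors $\bm\psi^1,\dots,\bm\psi^d$ form a basis.

\emph{Step 2: the anchors occur with fixed positive probability.}
There is an $n_1$ such that all entries of all powers of the behavior transition matrix beyond $n_1$ have a common positive lower bound. The probe schedule has period $d\lceil1/\alpha\rceil$.

Hence there is an $n$ such that every window $[s,s+n)$ contains deterministic times $k_1<\dots<k_d$ with two properties. First, consecutive members of $s,k_1,\dots,k_d$ differ by more than $n_1+1$. Second, $k_l$ begins a block whose probe is the index of anchor $l$.

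Conditionally on $\mathcal F_s$, anchor $l$ is executed at time $k_l$ for every $l$ with probability at least some $p_0>0$. At these times $g_k=\rho_km_k\phi_{i_k}(S_k)$ and $m_k\ge1$. Thus $|y_{k_l}|\ge y_{\min}$ for a deterministic $y_{\min}>0$.

\emph{Step 3: contraction on that event.}
Start the homogeneous recursion from any unit vector $\bm z_s$, and put $E=1-\|\bm z_{s+n}\|^2$. Equation~\ref{eq:energy} gives
\[
E=\sum_{k=s}^{s+n-1}\{2\ell_k\omega_{k+1}^2+\|\bm z_{k+1}-\bm z_k\|^2\}.
\]
Therefore $\|\bm z_k-\bm z_s\|\le\sqrt{nE}$ throughout the window. Since $\ell_s\ge\alpha c$, we also have $|\omega_s|\le C_\alpha\sqrt E$. At $k=k_l$, Equation~\ref{eq:implicit} yields
\[
|(\bm\psi^l)^\T\bm x_{k+1}|\le\frac{|\omega_{k+1}-\omega_k|+\ell_k|\omega_{k+1}|}{|y_k|}
\le\frac{1+\sqrt{\alpha c+y_k^2}}{|y_k|}\sqrt E .
\]
The last coefficient is bounded on $|y_k|\ge y_{\min}$, however large the trace is. Hence $|(\bm\psi^l)^\T\bm x_s|\le C_\alpha\sqrt E$ for all $l$.

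These vectors form a basis, so $1=\|\bm z_s\|\le C_\alpha\sqrt E$. The bound is uniform in $\bm z_s$. Thus $\|\bm\Pi(s+n,s)\|\le1-\epsilon$ on the event of Step 2, for a deterministic $\epsilon\in(0,1)$.

\emph{Step 4: moments and the top exponent.}
Off that event the norm is at most one. Therefore
\[
\E[\|\bm\Pi(s+n,s)\|\mid\mathcal F_s]\le1-p_0\epsilon .
\]
Iteration gives the first bound for $p=1$, and $\|\bm\Pi\|^p\le\|\bm\Pi\|$ gives it for all $p\ge1$. For every $\chi'>\chi_\alpha$, Markov's inequality makes the probabilities of $\|\bm\Pi(t,0)\|>\chi'^t$ summable. Borel--Cantelli completes the first part.

\emph{Step 5: the affine recursion.}
Cut $[0,t]$ backward from $t$ into pieces of length $m=\lceil p\rceil$, allowing the earliest piece to be shorter. By Equation~\ref{eq:growth}, the response of each piece from a zero initial state has norm at most $\bar\varepsilon\sqrt{m/2}$. Linearity gives
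\[
\|\bm z_t\|\le\|\bm\Pi(t,0)\|\|\bm z_0\|+\bar\varepsilon\sqrt{m/2}\sum_{0\le j<t/m}\|\bm\Pi(t,t-jm)\| .
\]
The $j$th summand has $L^p$ norm at most $C_\alpha\chi_\alpha^j$. Summing proves the second part. When $\varepsilon_t\equiv0$, only the first term remains.

\emph{Step 6: accuracy.}
Apply Lemma~\ref{lem:error} with $l=0$. Here $b_j^{\rm sw}\le(2d)^{1/\kappa}\alpha^{1-1/\kappa}$, and at least $\alpha t/(2d)-1$ sweeps are complete by time $t$.
\end{proof}

\subsection{Comparison with ETD and RETD on the Counterexamples}

If $\bm\Phi$ has dependent columns, every increment of $\bm\theta$ lies in its row space. The anchors span that space. The first two parts of Theorem~\ref{thm:constant} therefore hold there with the same proof, while the prediction-null component stays fixed.

Both the two-state example of \citet{chen2026} and Baird's example have zero rewards. On both, the predictions of ScanTD($\lambda$) converge exponentially to the true value for all $\alpha,c>0$ and $\lambda\in[0,1]$, under either weighting. In comparison, ETD diverges on the two-state example at $\alpha=0.1$. RETD is certified there at $(\alpha,c)=(0.1,4)$, and on Baird's example at $(0.01,0.5)$.

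For ScanTD, the weighting determines the limit and the guaranteed rate, and stability holds with either choice. Emphatic weights give the ETD fixed point, with an exponent set by the trace moments. Ordinary weights with $\lambda=0$ give the TD fixed point at the parametric rate.

\section{Related Work}

Table~\ref{tab:related} compares methods by the memory they add and the mechanism they use.

\begin{table}[ht]
\centering\footnotesize
\begin{tabularx}{\linewidth}{llX}
\toprule
Family & Memory beyond $\bm\theta$ & Relation to ScanTD\\
\midrule
GTD, GTD2, TDC, TDRC & $d$ learned weights & Track all residual coordinates at once\\
$A_t^\top$TD & $O(d\log^2t)$ buffer & Pairs transitions that are far apart in time\\
ETD and its truncations & Trace or window of ratios & Stabilize the mean through products of ratios\\
RETD & Trace and one scalar & Has fixed couplings, so Proposition~\ref{prop:noclock} applies\\
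ScanTD & One scalar & Scans the coordinates and is stable at every stepsize\\
\bottomrule
\end{tabularx}
\caption{Data-dependent memory of off-policy methods at $\lambda=0$.}\label{tab:related}
\end{table}

\emph{Gradient Corrections and Single-Vector Methods.}
The mean flow of ScanTD is that of GTD \citep{sutton2008} with one dual coordinate, which is reused for every row. Later gradient methods retain the full dual vector \citep{sutton2009,ghiassian2020}. \citet{yao2023} and \citet{qian2025} replace it with stored transitions. Qian and Zhang prove convergence under Markovian sampling with a growing buffer. For a projected variant they obtain an $O(1/t)$ rate up to logarithms. Theorem~\ref{thm:diminishing} needs neither the buffer nor the projection. The penalized method of \citet{diddigi2019} uses one vector but changes the fixed point.

\emph{Emphatic Methods.}
The question studied here, the leaky scalar and the use of regenerative cycles come from \citet{chen2026}. Unlike RETD, ScanTD does not move the weights on zero-ratio samples. \citet{yu2015,yu2016} proved convergence of ETD with diminishing stepsizes and weak convergence of constrained variants. Our restart of the scalar eligibility trace resembles the periodic restarts of \citet{guan2022}, although we never restart $F_t$. Truncated follow-on traces are studied by \citet{zhang2022}.

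\emph{Random Products and Dissipative Dynamics.}
Visiting equations cyclically is the idea of \citet{kaczmarz1937}. The qualitative content of Proposition~\ref{prop:sweep} is a persistent-excitation argument for skew-symmetric systems \citep{morgan1977}. Nonexpansiveness of implicit steps is a standard property of monotone operators \citep{rockafellar1976}, and \citet{tamar2014} applied implicit steps to TD. The weight $Y_j$ in Lemma~\ref{lem:error} follows \citet{hairer2011}. General bounds for Markovian products \citep{durmus2021} need a small stepsize and growth conditions. The energy identity lets us dispense with both.

\emph{Lower Bounds.}
The exponential bounds of \citet{wang2021} concern problems that are hard for every estimator. \citet{perdomo2022} separate fitted Q-iteration from least-squares TD. The corridor family is statistically easy, and its difficulty comes from the learner's state. The homotopy fact in Step 3 of Lemma~\ref{lem:topology} belongs to the classical theory of Stiefel manifolds \citep{james1976}. That stability can require extra state is known for economic adjustment processes \citep{mount1987}. In control theory, time-varying feedback \citep{coron1992} similarly escapes a topological obstruction to time-invariant feedback \citep{brockett1983}.

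\section{Conclusion and Future Work}

One leaky scalar and a fixed clock stabilize linear off-policy prediction at every constant stepsize, for every $\lambda$ and under ordinary or emphatic weighting. The corresponding fixed point, when unique, is recovered as the stepsize decreases. Among admissible learners, removing the scalar or the clock forces a cost exponential in the horizon. Without a clock, nothing short of a second weight vector avoids that cost.

These results have limits. Stability at a large stepsize does not imply accuracy there. The lower bounds concern the small-stepsize cost of the learners in Section~\ref{sec:learners}, and do not cover discontinuous encodings or buffers that span cycles. We report no experiments. Finally, ScanTD reads one residual coordinate at a time, and we do not claim that it is as sample-efficient as GTD. Determining the best variance attainable with a clock and $k$ auxiliary states, for $1\le k<d$, remains open.

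\end{document}
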